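# A SHORT PROOF OF HARTUNG'S THEOREM ON TWO-STAGE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Hartung's theorem concerns semi-continuous payoffs $f$ and $g$ such that $f+r_ng$ is quasi-concave-convex and two sections of $g$ have compact level sets. It states that $f+r_ng$ has saddle points, that for $r_n\to+0$ these cluster at solutions of a two-stage problem, and that the values have a first order expansion. A short proof is given which quotes no minimax or fixed point theorem and obtains all the convergence statements from one passage to the limit. The closedness and boundedness assumptions of the original are not needed.

**1. Introduction.** Throughout, $X$ and $Y$ are nonempty subsets of real Hausdorff topological vector spaces, with their relative topologies. For $h\colon X\times Y\to\mathbf R$, a pair $(x,y)\in X\times Y$ *solves* the minimax problem $(X,Y,h)$ with *value* $w$ if

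$$h(u,y)\le w\le h(x,v)\qquad\text{for all }u\in X,\ v\in Y. \tag{1}$$

This forces $w=h(x,y)$, so it is the usual saddle point condition. If $(x',y',w')$ also satisfies (1), then $w\le h(x,y')\le w'$, and by symmetry $w=w'$. Hence $(x,y',w)$ satisfies (1) too. Thus *the value is unique and the solutions form a product set.*

DEFINITION 1. Given $f,g\colon X\times Y\to\mathbf R$, suppose that the solution set $X_f\times Y_f$ of $(X,Y,f)$ is nonempty. The *two-stage problem* $\mathscr M_{g/f}$ is the problem $(X_f,Y_f,g)$.

So the players use $g$ to choose among the strategies that are optimal for $f$. Hartung [3, Theorem 1] showed that $\mathscr M_{g/f}$ can be approached through the one-stage problems with payoffs

$$p_n:=f+r_ng,\qquad r_n>0,\quad r_n\to0 .$$

He takes their solvability from a separate paper [4], which extends Sion's theorem [11]. After proving that the values converge, he uses three limit arguments. The first places the cluster points in $X_f\times Y_f$. The second, with iterated subnets and the marginal functions of $g$, shows that they are optimal for $g$. The third, with new subnets for a lower and an upper limit, treats the difference quotient of the values.

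Here we treat that quotient as a third unknown $w_n$, beside the strategies $x_n$ and $y_n$. The triples $(x_n,y_n,w_n)$ stay in a compact set and satisfy two inequalities whose limits are exactly condition (1) for the two stages. One limit argument therefore replaces all three, and no marginal functions are needed (§3). Solvability is proved directly in §2. Only elementary facts about compactness and connectedness are assumed.

The preliminary estimates (2), (4) and (5) below are Hartung's. Estimates of this kind also underlie the formula for the derivative of the value of a game; see Gross [2] and Mills [9] for matrix games, and Rosenberg and Sorin [10] for compact games. The argument of §2 is a variant of the connectedness method of Wu [12] and Joó [5], which was applied to Sion's theorem by Komiya [8], Kindler [6], and Frenk and Kassay [1]. No novelty is claimed for that method. Komiya's version, recently followed in [7], splits a segment by means of two families of level sets and needs a limit argument to show that the parts are closed. Below, the parts are visibly open, and the induction consists in repeating a single step.

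**2. Saddle points on noncompact sets.**

DEFINITION 2. A function $h\colon X\times Y\to\mathbf R$ has the level sets

$$\{x\in X\mid h(x,v)\ge c\},\qquad\{y\in Y\mid h(u,y)\le c\},\qquad(u\in X,\ v\in Y,\ c\in\mathbf R).$$

It is called

(a) *u.s.c.-l.s.c.* if all these sets are closed in $X$ and $Y$, respectively;

(b) *quasi-concave-convex* if all of them are convex;

(c) *$(x_0,y_0)$-supinf-compact* if those with $u=x_0$ and $v=y_0$ are compact.

A u.s.c. function attains its maximum on a nonempty compact level set. So (a) and (c) imply that $\max_xh(x,y_0)$ exists, and likewise $\min_yh(x_0,y)$.

The following is the existence statement which [3] quotes from [4].

LEMMA. *If $X$ and $Y$ are convex and $h$ satisfies* (a), (b) *and* (c), *then $(X,Y,h)$ has a solution.*

*Proof.* Put $\beta:=\inf_y\sup_xh(x,y)$. This number is finite, since it lies between the minimum and the maximum just mentioned. Call a convex set $C\subset X$ *sufficient* if

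$$\sup_{x\in C}h(x,y)\ge\beta\qquad\text{for all }y\in Y.$$

The set $X$ is sufficient, and the empty set is not. We claim:

$(*)$ *If $C$ is sufficient, $z\in Y$ and $c<\beta$, then $\{x\in C\mid h(x,z)\ge c\}$ is sufficient.*

Otherwise, for some $z'\in Y$, the supremum of $h(\cdot,z')$ over this convex set is less than $\beta$. Raising $c$ only shrinks the set, so we may assume that $c<\beta$ exceeds that supremum. Write $C(y):=\{x\in C\mid h(x,y)\ge c\}$. Then $C(z)$ and $C(z')$ are disjoint and closed in $C$.

For $y$ in the segment $I:=[z,z']$, quasi-convexity gives $C(y)\subset C(z)\cup C(z')$. Since $C(y)$ is convex, hence connected, it cannot meet both $C(z)$ and $C(z')$. Therefore the sets

$$U:=\bigcup_{x\in C(z)}\{y\in I\mid h(x,y)>c\},\qquad U':=\bigcup_{x\in C(z')}\{y\in I\mid h(x,y)>c\}$$

are disjoint. By (a) they are open in $I$. As $C$ is sufficient, for each $y\in I$ there is an $x\in C(y)$ with $h(x,y)>c$. Hence $U\cup U'=I$, $z\in U$ and $z'\in U'$. This contradicts the connectedness of $I$ and proves $(*)$.

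Starting from $X$ and applying $(*)$ repeatedly, we see that any finitely many of the closed sets

$$\{x\in X\mid h(x,z)\ge c\},\qquad(z\in Y,\ c<\beta),$$

have a common point. Those with $z=y_0$ are compact, so all of them have a common point $x^*$. Thus $h(x^*,v)\ge\beta$ for all $v\in Y$.

The same result for $-h$, with the players interchanged, gives a $y^*\in Y$ with

$$h(u,y^*)\le\sup_x\inf_yh(x,y)\le\beta\qquad\text{for all }u\in X.$$

So $(x^*,y^*,\beta)$ satisfies (1). ∎

**3. Convergence to solutions of $\mathscr M_{g/f}$.** The conditions and assertions are numbered as in [3].

THEOREM. *Assume that*

(i) *$X$ and $Y$ are convex;*

(ii) *$f$ and $g$ are u.s.c.-l.s.c.;*

(iii) *$g$ is $(x_0,y_0)$-supinf-compact for some $(x_0,y_0)\in X_f\times Y_f$;*

(iv) *every $p_n$ is quasi-concave-convex.*

*Then*

(v) *every problem $(X,Y,p_n)$ has a solution $(x_n,y_n)$.*

*Moreover, for any choice of these solutions,*

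(vi) *both $\{x_n\}$ and $\{y_n\}$ have cluster points, and if $\hat x$ is any cluster point of the first and $\hat y$ any of the second, then $(\hat x,\hat y)$ solves $\mathscr M_{g/f}$;*

(vii) *$p_n(x_n,y_n)\to f(\hat x,\hat y)$;*

(viii) *$\big(p_n(x_n,y_n)-f(x_0,y_0)\big)/r_n\to g(\hat x,\hat y)$.*

*Proof.* Subtracting a constant from $f$, we may assume $f(x_0,y_0)=0$. The letters $u,v,a,b$ will range over $X,Y,X_f,Y_f$, respectively. By (1) we have $f(u,b)\le0\le f(a,v)$, that is,

$$p_n(u,b)\le r_ng(u,b),\qquad r_ng(a,v)\le p_n(a,v). \tag{2}$$

The function $p_n$ is u.s.c.-l.s.c. by (ii). By (2), the level sets of $p_n(\cdot,y_0)$ and $p_n(x_0,\cdot)$ are closed subsets of level sets of $g(\cdot,y_0)$ and $g(x_0,\cdot)$. So they are compact, and the Lemma gives (v).

Write the value $p_n(x_n,y_n)$ as $r_nw_n$. Condition (1) for $p_n$ reads

$$f(u,y_n)+r_ng(u,y_n)\le r_nw_n\le f(x_n,v)+r_ng(x_n,v). \tag{3}$$

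Taking $u=a$, $v=b$ and using (2), we get

$$g(a,y_n)\le w_n\le g(x_n,b). \tag{4}$$

In particular, with $m:=\min_vg(x_0,v)$ and $M:=\max_ug(u,y_0)$,

$$m\le g(x_0,y_n)\le w_n\le g(x_n,y_0)\le M. \tag{5}$$

So all the triples $(x_n,y_n,w_n)$ lie in the compact set

$$K:=\{u\mid g(u,y_0)\ge m\}\times\{v\mid g(x_0,v)\le M\}\times[m,M].$$

Let $(x,y,w)\in K$ be any cluster point of the triples, and pass to the limit in (3) and (4) along a subnet converging to it. For fixed $u$ and $v$, (ii) gives eventually $g(x_n,v)\le g(x,v)+1$ and $g(u,y_n)\ge g(u,y)-1$. We insert these constant bounds in (3). Then $r_n\to0$ and (ii) yield

$$f(u,y)\le0\le f(x,v),\qquad g(a,y)\le w\le g(x,b). \tag{6}$$

By (1), the first pair of inequalities says that $(x,y)\in X_f\times Y_f$. The second then says that $(x,y)$ solves $\mathscr M_{g/f}$ with value $w$.

Since $K$ is compact, such cluster triples exist, and every cluster point of $\{x_n\}$, $\{y_n\}$ or $\{w_n\}$ is the corresponding coordinate of one of them. The solutions of $\mathscr M_{g/f}$ form a product set, so (vi) follows. The value of $\mathscr M_{g/f}$ is unique, so the bounded sequence $\{w_n\}$ has the single cluster point $g(\hat x,\hat y)$. This is (viii). Finally $r_nw_n\to0=f(\hat x,\hat y)$, which is (vii). ∎

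Conditions (i) and (iv) were used only for (v). Hence we also have the following.

COROLLARY. *If* (ii) *and* (iii) *hold and $(x_n,y_n)$ solves $(X,Y,p_n)$ for each $n$, then* (vi), (vii) *and* (viii) *hold without any convexity assumption.*

**4. A note on the hypotheses.** Theorem 1 of [3] assumes, in addition to (i)–(iv), that $X$ and $Y$ are closed, that every $g(\cdot,y)$ is bounded above, and that every $g(x,\cdot)$ is bounded below. It is therefore contained in the Theorem above.

The boundedness assumption is a real restriction. Take

$$X=\mathbf R,\qquad Y=[0,1],\qquad f=0,\qquad g(x,y)=xy-(1-y)x^2 .$$

Here $g$ is continuous, concave in $x$ and affine in $y$, and $g(x,0)=-x^2$. So (i)–(iv) hold with $(x_0,y_0)=(0,0)$, although $g(x,1)=x$ is not bounded above.
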